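# On the optimality of exhaustive search for restricted pair-copula Bayesian networks under exponential time hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted pair-copula Bayesian network (PCBN) can be evaluated without integration. Horsman fits such a network on a graph $\mathcal G$ by trying all $N(\mathcal G)$ suitable assignments of copulas, and asks for a faster method. We show that, in the worst case over graphs and samples, this search is essentially optimal. Under the strong exponential time hypothesis (SETH), no algorithm finds a best assignment in time $N(\mathcal G)^{1-\varepsilon}$ times a polynomial. This holds for a class of smooth copula families, estimated arc by arc over a compact parameter interval, which includes the Frank and Farlie–Gumbel–Morgenstern families. We also prove that there are $n^{(1/2+o(1))n^2}$ restricted structures on $n$ nodes. Under SETH, for every $\varepsilon>0$ there is a specially constructed copula for which a best structure cannot be found in time $n^{(1/2-\varepsilon)n^2}$ times a polynomial.

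## 1 Introduction

A **pair-copula Bayesian network** (PCBN) describes a random vector by a directed acyclic graph (DAG), an order on the parents of each node, and a bivariate copula on each arc ([12], [1]). Its density may involve integrals. Horsman [7] showed that these can be avoided exactly when the DAG has no active cycles and no interfering v-structures, and gave an algorithm that generates all parental orders which avoid them; see also [5]. We call such DAGs **restricted** and such orders **suitable**.

It remains to choose among the suitable orders. A small example shows why this choice matters. Let $b$ have two independent parents $a$ and $a'$, and give both arcs the density $1+\frac12(1-2u)(1-2v)$. At the point $u_a=0$, $u_{a'}=1$, $u_b=\frac12$, the conditional margin $u_{b|aa'}$ equals $65/128$ if $a$ comes first, and $63/128$ otherwise. A common child of the three nodes may use this margin. Thus, the order chosen at one node changes the likelihood at another, and the score is not decomposable.

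Algorithm 3 of [7] deals with this by fitting every suitable assignment. Section 7.3 of [7] asks how many there are, and whether they can be searched more cleverly. This gives our first goal.

**Goal 1.** Determine how much time can be saved, in the worst case, over trying all suitable assignments on a given DAG.

Theorem 4.1 shows that, under SETH, no fixed power of their number can be saved. It applies to the regular families of Definition 3.1, such as the Frank family on a compact interval with positive upper endpoint, fitted arc by arc. Under the weaker exponential time hypothesis (ETH), the time needed is $n^{\Omega(n^2)}$.

The graph is usually unknown as well.

**Goal 2.** Determine the size of the space of restricted structures, and the worst-case cost of finding a best one.

The size is $n^{(1/2+o(1))n^2}$ by Proposition 5.1. Theorem 5.2 shows that, under SETH, no smaller constant than $1/2$ can be achieved for all copulas.

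For comparison, learning a Bayesian network with a decomposable score is NP-hard ([3]), but takes only $2^n$ times a polynomial by dynamic programming ([11], [16]). Regular vines are selected by greedy or random search ([6], [17]), and even a complete search involves only $2^{O(n^2)}$ structures ([14]). For PCBNs, a selection routine for the parental orders is given in [1], and we know of no earlier complexity lower bound. The closest result we know is that of Kim and Gonçalves [10], building on [13]: under ETH, optimizing one permutation subject to constraints of arity four takes time $2^{\Omega(n\log n)}$. In our setting $\Theta(n)$ permutations have to interact, and the constraints have to be expressed through a sample.

Section 2 contains the definitions, and Section 3 proves two lemmas on compositions of h-functions. Sections 4 and 5 treat the two goals. Section 6 discusses the limits of the results.

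## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. As in [7], all margins are uniform and the simplifying assumption holds.

### 2.1 Restricted PCBNs

Let $\mathcal G$ be a DAG on $n$ nodes with parental orders $\mathcal O=\{<_v\}$, and let $pa(v\downarrow w)$ be the set of parents of $v$ that precede $w$. The **level** of an arc $e=(w\to v)$ is $|pa(v\downarrow w)|$. Its two arguments are the conditional margins
$$x_e=u_{w|pa(v\downarrow w)},\qquad y_e=u_{v|pa(v\downarrow w)}.$$
The log-likelihood of an observation is $\sum_e\log c_e(x_e,y_e)$. The h-functions of a copula density $c$ are
$$\varphi_x(y)=\int_0^y c(x,s)\,ds,\qquad \varphi^*_y(x)=\int_0^x c(s,y)\,ds.$$
If $e$ is the first arc into $v$, then $y_e=u_v$. Otherwise $y_e=\varphi_{x_{e'}}(y_{e'})$, where $e'$ is the previous arc into $v$ and the h-function is that of $c_{e'}$.

We use the following characterization from [7, Definitions 3.19 and 4.4, Theorems 3.15 and 4.5, Section 4.2.1].

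**Theorem 2.1 (Horsman).** A DAG has suitable orders if and only if it is restricted. The orders $\mathcal O$ are suitable if and only if both of the following hold.

1. For every arc $v\to v'$, the *B-set* $pa(v)\cap pa(v')$ is an initial segment of $<_v$.
2. For every arc $e=(w\to v)$, with $W=pa(v\downarrow w)$, one of three cases applies.
   - (Ind) The empty set d-separates $w$ from $W$. Then $x_e=u_w$.
   - (Out) For some arc $e'=(o\to w)$, the set $W'=pa(w\downarrow o)\cup\{o\}$ lies in $W$ and d-separates $w$ from $W\setminus W'$. Then $x_e=\varphi_{x_{e'}}(y_{e'})$.
   - (In) For some arc $e'=(w\to o)$, the set $W'=pa(o\downarrow w)\cup\{o\}$ lies in $W$ and d-separates $w$ from $W\setminus W'$. Then $x_e=\varphi^*_{y_{e'}}(x_{e'})$.

In each recursion, $e'$ has a lower level than $e$. We call $(\mathcal G,\mathcal O)$ a **restricted structure** if $\mathcal O$ is suitable, and write $N(\mathcal G)$ for the number of suitable $\mathcal O$.

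**Remark 2.2.** Say that $w$ is **well placed** in $<_v$ if $pa(v\downarrow w)$ contains all parents and no descendants of $w$. The parents of a node d-separate it from its other non-descendants. Hence a well placed node satisfies (Ind) or (Out), and $x_{w\to v}=u_{w|pa(w)}$.

### 2.2 The selection problems

Fix a copula family. A sample $\mathcal D$ consists of $M$ rational points of $(0,1)^n$, and $|\mathcal D|$ is its length in bits. The parameters are estimated **stepwise**, as described in [7, Section 6.1]. That is, the arcs are visited by increasing level, and the parameter of each arc maximizes the contribution of that arc, given the earlier estimates. The **score** is the resulting log-likelihood.

**Definition 2.3 (Selection problems).** Fix $\delta\in(0,1]$.

- **Order selection:** given a restricted DAG and a sample, return suitable orders whose score is within $M^{1-\delta}$ of the maximum.
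- **Structure learning:** given a sample, return a restricted structure whose score is within $M^{1-\delta}$ of the maximum.

Our lower bounds hold for every fixed $\delta$, so they also apply to exact maximization. They hold for the AIC and BIC too, because in each theorem all competing models have the same number of parameters.

### 2.3 Exponential time hypotheses

Let $\nu$ be the number of variables of a Boolean formula. **ETH** states that, for some $s_0>0$, 3-SAT cannot be solved in time $O(2^{s_0\nu})$. **SETH** states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Algorithms are deterministic throughout.

**Lemma 2.4 (Sparsification, [8], [9]).** For all $k$ and $\varepsilon>0$ there is an $f$ with the following property. In time $2^{\varepsilon\nu}\nu^{O(1)}$, a $k$-CNF formula can be written as a disjunction of at most $2^{\varepsilon\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $f$ clauses.

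## 3 Regular copula families

**Definition 3.1 (Regular family).** Let $c_\theta(u,v)$ be a family of copula densities that is positive and smooth on $[\theta_0,\theta_1]\times[0,1]^2$. Put $c=c_{\theta_1}$, and assume that $c$ and its h-functions can be computed to $p$ bits in time polynomial in $p$. The family is **regular** if

- (A1) $\partial_\theta c_\theta(0,0)>0$ for all $\theta$, or $\theta_0=\theta_1$;
- (A2) $\partial_u\partial_v\log c>0$ on $[0,1]^2$;
- (A3) the h-functions of $c$ satisfy $(\varphi_0\circ\varphi_1)''(0)\ne(\varphi_1\circ\varphi_0)''(0)$.

**Example 3.2.** Write $\lambda_i=c(i,0)$ and $\alpha_i=\partial_vc(i,0)$ for $i=0,1$. The difference of the two sides in (A3) is
$$\alpha_0\lambda_1(\lambda_1-1)-\alpha_1\lambda_0(\lambda_0-1).\tag{3.1}$$

For the Frank family, $c_\theta(0,0)=1/\int_0^1e^{-\theta s}ds$ and $\partial_u\partial_v\log c_\theta=2\theta c_\theta$. Moreover, at $\theta=\theta_1>0$ we have $\alpha_0=-\theta\lambda_0$, $\alpha_1=\theta\lambda_1$ and $\lambda_0+\lambda_1=\theta\coth(\theta/2)>2$. So (3.1) equals $-\theta\lambda_0\lambda_1(\lambda_0+\lambda_1-2)\neq0$. The family is regular whenever $\theta_1>0$.

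For the Farlie–Gumbel–Morgenstern family $c_\theta=1+\theta(1-2u)(1-2v)$, we have $\partial_u\partial_v\log c_\theta=4\theta/c_\theta^2$, and (3.1) equals $-4\theta_1^3$. It is regular whenever $\theta_0>-1$ and $0<\theta_1<1$.

In Sections 3 and 4 a regular family is fixed, and constants may depend on it. Choose $\Gamma\ge2$ such that $1/\Gamma\le c\le\Gamma$ and $\log c$ is $\Gamma$-Lipschitz in each variable. Every h-function of $c$ is then an increasing bijection of $[0,1]$ with slope in $[1/\Gamma,\Gamma]$, and for $y>0$,
$$|\log\varphi_u(y)-\log y-\log c(u,0)|\le\Gamma y.\tag{3.2}$$

**Lemma 3.3.** The following statements hold.

(i) $\partial_uc(u,0)<0$ and $\partial_vc(0,v)<0$ for all $u,v$. In particular, $\lambda_0>1>\lambda_1$ and $\varphi_0$ is concave.

(ii) The function $\mu(v)=\int_0^1u\,c(u,v)\,du$ is strictly increasing.

(iii) The function $\omega(y)=\log c(1,y)-\log c(0,y)$ satisfies $\Delta:=\omega(1)-\omega(0)>0$.

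*Proof.* By (A2), the function $u\mapsto\partial_v\log c(u,v)$ is strictly increasing. It has mean zero under the density $c(\cdot,v)$. Therefore it is negative at $u=0$, and its covariance with $u$, which is $\mu'(v)$, is positive. Exchanging the variables gives $\partial_uc(u,0)<0$. Since $c(\cdot,0)$ integrates to one, $\lambda_0>1>\lambda_1$. Finally, $\Delta$ is the integral of $\partial_u\partial_v\log c$ over the square. □

The next lemma extends the example in the introduction. A conditional margin determines the position of one distinguished parent among $d$ parents.

**Lemma 3.4.** There is a constant $C$ such that, for $d\ge2$ and $0<\xi\le1/C$, the numbers
$$\rho_\xi(j)=\varphi_1^{\,d-j}\circ\varphi_0\circ\varphi_1^{\,j-1}(\xi),\qquad j\in[d],$$
lie in $(0,\Gamma^d\xi]$ and differ pairwise by at least $2^{-Cd}\xi^2$. Here powers denote iteration.

*Proof.* The upper bound follows from the bound on the slopes. The function $\varphi_0\circ\varphi_1-\varphi_1\circ\varphi_0$ vanishes at $0$ together with its first derivative. By (A3), on some interval $(0,y_0]$ it has constant sign and absolute value at least $\kappa y^2$, with $\kappa>0$. Since $\lambda_1<1$, we may also assume that $\varphi_1(y)\le y$ there.

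For $\xi\le y_0$, the point $s_j=\varphi_1^{j-1}(\xi)$ thus lies in $[\Gamma^{-d}\xi,\xi]$. For $j<d$,
$$\rho_\xi(j+1)-\rho_\xi(j)=\varphi_1^{d-j-1}\big(\varphi_0(\varphi_1(s_j))\big)-\varphi_1^{d-j-1}\big(\varphi_1(\varphi_0(s_j))\big).$$
These differences all have the same sign, and their absolute values are at least $\kappa\Gamma^{-3d}\xi^2$. □

The differences in Lemma 3.4 are exponentially small. We now show that linearly many further parents can magnify them. The idea is related to posterior matching in feedback communication ([15]), and the proof uses the Hellinger affinity.

**Lemma 3.5.** There is a constant $C$ such that, for $0<y<y'<1$ and $L\ge1$, there are $r_1,\dots,r_L\in[0,1]$ for which $\Phi=\varphi_{r_L}\circ\dots\circ\varphi_{r_1}$ satisfies
$$\max\{\Phi(y),\,1-\Phi(y')\}\le\frac{4\cdot2^{-L/C}}{y'-y}.$$
They can be found in time polynomial in $L$ and $\log\big(1/(y(y'-y)(1-y'))\big)$.

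*Proof.* Let $p_-,p,p_+$ be the lengths of $[0,y]$, $[y,y']$ and $[y',1]$. Let $g_-(u),g(u),g_+(u)$ be the averages of $c(u,\cdot)$ over these intervals. Each is a probability density in $u$, and applying $\varphi_u$ multiplies the three lengths by $g_-(u),g(u),g_+(u)$. Define
$$P=\frac{\sqrt{p_-}+\sqrt{p_+}}{\sqrt p},$$
and let $P(u)$ be the same quantity after applying $\varphi_u$.

Suppose that $p_+\ge p_-$, so that $y\le1/2$. The other case is symmetric. The densities $g$ and $g_+$ extend continuously to the compact set $\{0\le y\le y'\le1,\ y\le1/2\}$. On this set they have different means, by Lemma 3.3(ii). Hence $\int\sqrt{g\,g_+}\le1-4\kappa$ for a constant $\kappa>0$. Also $\int\sqrt{g\,g_-}\le1$. It follows that
$$\int_0^1P(u)g(u)\,du=\sqrt{\frac{p_-}{p}}\int\sqrt{g\,g_-}+\sqrt{\frac{p_+}{p}}\int\sqrt{g\,g_+}\le(1-2\kappa)P.$$
So some $u$ has $P(u)\le(1-2\kappa)P$. Since $\log P(u)$ is $\Gamma$-Lipschitz, approximate evaluation on a fixed finite grid finds a $u$ with $P(u)\le(1-\kappa)P$.

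Repeat this step $L$ times. Initially $P^2\le4/(y'-y)$, and at every stage $p_\pm\le P^2$, which gives the bound. Each length shrinks by a factor of at most $\Gamma$ per step, so polynomially many bits of precision suffice. □

## 4 Selecting the assignment of copulas

**Theorem 4.1.** Fix any regular family, with stepwise estimation.

(i) Under SETH, there is no $\varepsilon>0$ for which order selection can be solved in time $N(\mathcal G)^{1-\varepsilon}|\mathcal D|^{O(1)}$.

(ii) Under ETH, there is an $\alpha>0$ for which order selection cannot be solved in time $n^{\alpha n^2}|\mathcal D|^{O(1)}$.

Both statements also hold for computing the maximum score to within $M^{1-\delta}$.

The last sentence concerns a single evaluation of the score of a graph, which the hill climbing algorithm of [7] performs repeatedly. We construct the graph in Section 4.1 and the samples in Section 4.2. The theorem is proven in Section 4.3.

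### 4.1 The graph

Fix an integer $K$. The DAG $\mathcal G$ consists of the following parts.

- For each $i\in[K]$ there is a **block**, made of a set $A_i$ of $d$ roots, a nonempty set $B_i$, and all arcs from $A_i$ to $B_i$. We write $A=\bigcup A_i$, $B=\bigcup B_i$ and $m=|B|$, and assume that $m\le2d$.
- There is a path $z_0\to z_1\to\dots\to z_L$.
- A node $t$ has parents $A\cup B\cup\{z_0,\dots,z_L\}$.
- A node $f_1$ has parents $A\cup\{t\}$, and a node $f_2$ has parents $A\cup B\cup\{z_0,t\}$.

The orders at $B$ will store a truth assignment, which is read by $t$. The nodes $f_1$ and $f_2$ only serve to constrain the order at $t$.

**Lemma 4.2.** Every choice of orders at the nodes of $B$ extends to a suitable $\mathcal O$. In every suitable $\mathcal O$, the order $<_t$ lists first $A$, then $B\cup\{z_0\}$, and then $z_1,\dots,z_L$ in this order. In particular, $\mathcal G$ is restricted, all parents of $t$ are well placed, and
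$$(d!)^m\le N(\mathcal G)\le(d!)^m(n!)^3.$$

*Proof.* Given the orders at $B$, let $<_t$ list $A$, then $B$, then $z_0,\dots,z_L$. At $f_1$ and $f_2$ use the corresponding initial segment of $<_t$, followed by $t$. The only B-sets that are neither empty nor a full parental set are $A$ and $A\cup B\cup\{z_0\}$, both at $t$, and they are initial segments. The arcs $t\to f_1$ and $t\to f_2$ satisfy (Out) with $W'=W$. The tail of every other arc is well placed. So these orders are suitable.

Conversely, the two B-sets force the first two segments of $<_t$. Suppose that the parents listed so far are $A\cup B\cup\{z_0,\dots,z_{j-1}\}$. A node $z_l$ with $l>j$ is not adjacent to this set, and is not d-separated from it by the empty set. Hence the next parent is $z_j$.

Only the nodes of $B$ and $t,f_1,f_2$ have more than one parent, which gives the upper bound. □

### 4.2 Samples that test positions

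For $b\in B_i$ and $a\in A_i$, let $\pi_b(a)\in[d]$ be the position of $a$ in $<_b$. In this subsection every arc carries the copula $c$, and constants may depend on $K$.

**Proposition 4.3.** For all large $d$ there is an $L=O(d)$ with the following property. Let $b_i\in B_i$ and $a_i^*\in A_i$ for $i\in[K]$, and let $J\subseteq[d]^K$. There are at most $d^{2K}$ points of $[0,1]^n$ and a number $Z$ such that, for every suitable $\mathcal O$, the total log-likelihood of these points is within $2^{-d}$ of
$$Z+\Delta\cdot\mathbb 1\big\{(\pi_{b_1}(a_1^*),\dots,\pi_{b_K}(a_K^*))\in J\big\}.$$
The points can be computed to $p$ bits in time polynomial in $d$ and $p$.

*Proof.* For $\mathbf a\in A_1\times\dots\times A_K$, write $\pi(\mathbf a)=(\pi_{b_i}(a_i))_{i\in[K]}$. Given positive numbers $\xi_1>\dots>\xi_K$ and $\xi_t\le\xi_1$, and inputs $r_1,\dots,r_L\in[0,1]$, define an observation as follows.

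- Put $u_{a_i}=0$, and give all other nodes of $A$ the value $1$.
- Put $u_{b_i}=\xi_i$, and give all other nodes of $B$ the value $0$.
- Put $u_t=\xi_t$ and $u_{z_0}=u_{f_1}=u_{f_2}=0$.
- For $l=1,\dots,L$, define $u_{z_l}$ by $\varphi_{u_{z_{l-1}}}(u_{z_l})=r_l$.

By Lemma 4.2 and Remark 2.2, every suitable $\mathcal O$ has
$$x_{b_i\to t}=\rho_{\xi_i}(\pi_{b_i}(a_i)),\qquad x_{z_l\to t}=r_l\quad(l\ge1),$$
and $x_{w\to t}=u_w\in\{0,1\}$ for all other parents $w$ of $t$.

Put $n_0=Kd+m+1\le(K+3)d$. We take $L=L_1+L_2+1$. The quantities are chosen in the following order: first $\xi_1,\dots,\xi_K$, then $L_2$, and finally $L_1$ and $\xi_t$.

**Step 1: the arcs that do not meet $z_1,\dots,z_L$.** These arcs have level at most $n_0$. Each step of the recursions in Section 2.1 applies an h-function to a margin of the same node from a lower level. Hence, on these arcs, a node with value $1$ has margin $1$, and every other node has margin at most $\Gamma^{n_0}\xi_1$.

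Take $\xi_1=2^{-\gamma_1d}$ with $\gamma_1$ a large constant. Replacing all the small margins by $0$ then changes the total contribution of these arcs by at most $4^{-d}$. After this replacement the total does not depend on $\mathcal O$. It does not depend on $\mathbf a$ either, because all nodes of $A_i$ have the same children.

The arcs $z_{l-1}\to z_l$ contribute an amount that depends only on the inputs. It remains to study the arcs $z_l\to t$ with $l\ge1$.

**Step 2: the positions are encoded in one number.** For $\mathbf j\in[d]^K$, put
$$R(\mathbf j)=\sum_{i=1}^K\big[\log c(\rho_{\xi_i}(j_i),0)-\log\lambda_0\big].$$
For large $\gamma_1$ we have $|R|\le1$. By Lemma 3.3(i), $\partial_u\log c(u,0)\le-\kappa$ for a constant $\kappa>0$.

Suppose that $\mathbf j$ and $\mathbf j'$ first differ in coordinate $i$. By Lemma 3.4, their $i$-th terms differ by at least $\kappa2^{-Cd}\xi_i^2$. The later terms, if any, differ in total by at most $K\Gamma^{d+1}\xi_{i+1}$. Take $\xi_i=2^{-\gamma_id}$, where $\gamma_{i+1}-2\gamma_i$ is a large constant. Then the values of $R$ differ pairwise by at least $\eta=2^{-\gamma d}$, for a constant $\gamma\ge1$.

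Put $\Lambda=K(d-1)\log\lambda_1+(K+m+1)\log\lambda_0$, and define
$$\xi_t=\eta^2e^{-\Lambda}\lambda_0^{-L_1},\qquad y_0(\mathbf j)=\xi_te^{\Lambda+R(\mathbf j)}.$$
Note that $|\Lambda|\le n_0\log\Gamma$. Applying (3.2) to the first $n_0$ parents of $t$ gives
$$\big|\log y_{z_1\to t}-\log y_0(\pi(\mathbf a))\big|\le n_0\Gamma^{n_0+1}\xi_t\le n_0\Gamma^{2n_0+1}\lambda_0^{-L_1}=:E.\tag{4.1}$$
This bound holds however those parents are arranged in $<_t$.

**Step 3: magnification.** Define $y_l(\mathbf j)=\varphi_{r_l}(y_{l-1}(\mathbf j))$, and take $r_1=\dots=r_{L_1}=0$. Concavity gives $\varphi_0(y)\le\lambda_0y$. So (3.2) yields, for large $d$,
$$\big|\log y_{L_1}(\mathbf j)-\log\eta^2-R(\mathbf j)\big|\le\Gamma\sum_{l<L_1}\lambda_0^{\,l}\,y_0(\mathbf j)\le\frac{3\Gamma\eta^2}{\lambda_0-1}\le\frac\eta4.$$
Consequently, the numbers $y_{L_1}(\mathbf j)$ lie in $[\eta^2/4,4\eta^2]$ and differ pairwise by at least $\eta^3/8$. These bounds do not depend on $L_1$.

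List $[d]^K$ as $\mathbf j^1\prec\mathbf j^2\prec\cdots$ by increasing value of $y_{L_1}$, and fix an index $s\ge2$. Choose the next $L_2$ inputs by applying Lemma 3.5 to $y_{L_1}(\mathbf j^{s-1})$ and $y_{L_1}(\mathbf j^s)$. If $L_2$ is a large constant multiple of $d$, monotonicity gives
$$\big|y_{L-1}(\mathbf j)-\mathbb 1\{\mathbf j\succeq\mathbf j^s\}\big|\le4^{-d}\quad\text{for all }\mathbf j.\tag{4.2}$$

Let the last input be $r_L=\chi\in\{0,1\}$. Denote the resulting observation by $\mathbf u(\mathbf a,\chi)$, and put
$$H_\chi(\mathbf j)=\sum_{l=1}^L\log c\big(r_l,y_{l-1}(\mathbf j)\big).$$

We compare $H_\chi(\pi(\mathbf a))$ with the true contribution of the arcs $z_l\to t$. Since $\varphi_0$ is increasing and concave with $\varphi_0(0)=0$, it does not increase distances between logarithms. By (4.1), the true arguments $y_{z_l\to t}$ therefore stay within $E$ of $y_{l-1}(\pi(\mathbf a))$ for $l\le L_1+1$, and within $\Gamma^{L_2}E$ afterwards. The two sums differ by at most $L\Gamma^{L_2+1}E$. Now take $L_1$ to be a constant multiple of $d$, so large that this is at most $4^{-d}$ and that $\xi_t\le\xi_1$.

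Together with Step 1, this shows that the log-likelihood of $\mathbf u(\mathbf a,\chi)$ is
$$Z_\chi+H_\chi(\pi(\mathbf a))+O(4^{-d}),\tag{4.3}$$
where $Z_\chi$ depends on neither $\mathbf a$ nor $\mathcal O$. The sums $H_0$ and $H_1$ differ only in their last term, so (4.2) gives
$$H_1(\mathbf j)-H_0(\mathbf j)=\omega(y_{L-1}(\mathbf j))=\omega(0)+\Delta\,\mathbb 1\{\mathbf j\succeq\mathbf j^s\}+O(4^{-d}).\tag{4.4}$$

**Step 4: subtraction.** A sample can only add log-likelihoods. To obtain the difference (4.4), we add a family of observations whose total is constant. A similar shift of weights is used for lattice problems in [2].

For every $\mathcal O$, the map $\mathbf a\mapsto\pi(\mathbf a)$ is a bijection onto $[d]^K$. Thus $\sum_{\mathbf a}H_\chi(\pi(\mathbf a))$ does not depend on $\mathcal O$. Consider the sample formed by $\mathbf u(\mathbf a^*,1)$ and all $\mathbf u(\mathbf a,0)$ with $\mathbf a\ne\mathbf a^*$. By (4.3) and (4.4), its log-likelihood is
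$$\text{const}+\Delta\,\mathbb 1\{\pi(\mathbf a^*)\succeq\mathbf j^s\}+O(d^K4^{-d}).$$
Exchanging the two values of $\chi$ gives the same expression with $-\Delta$.

Finally,
$$\mathbb 1_J(\mathbf j)=\mathbb 1_J(\mathbf j^1)+\sum_{s\ge2}\big(\mathbb 1_J(\mathbf j^s)-\mathbb 1_J(\mathbf j^{s-1})\big)\,\mathbb 1\{\mathbf j\succeq\mathbf j^s\},$$
and every coefficient is $-1$, $0$ or $1$. Joining the corresponding samples gives at most $d^{2K}$ points and an error of $O(d^{2K}4^{-d})$, which is at most $2^{-d}$ for large $d$.

All scales used above are at least $2^{-O(d)}$. Each coordinate is obtained by $O(d)$ evaluations or inversions of h-functions. Together with Lemma 3.5, this gives the running time. □

### 4.3 Proof of Theorem 4.1

Let $\psi$ be a $k$-CNF formula on $\nu$ variables, each occurring in at most $f$ clauses. Here $k$ and $f$ are constants and $\nu$ is large.

**Storing an assignment.** Colour the variables greedily with $K=kf$ colours, so that the variables of each clause have distinct colours. Let $d=2^\beta$ be the least power of two with $d^2\beta\ge\nu$. If colour $i$ is used $\nu_i$ times, take $|B_i|=\max\{1,\lceil\nu_i/(d\beta)\rceil\}$. Then $m\le\nu/(d\beta)+K\le2d$. With $L$ as in Proposition 4.3, we have $n=\Theta(d)$. Hence, using Lemma 4.2,
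$$n^2\log n=O(\nu),\qquad\log_2N(\mathcal G)\le md\beta+3n\log_2n=\nu+o(\nu).\tag{4.5}$$

A **cell** of block $i$ is a pair $(b,a)\in B_i\times A_i$. Each cell holds $\beta$ bits, and we assign the variables of colour $i$ to distinct bits of these cells. A **labelling** is a choice of a nondecreasing map $g_b:[d]\to\{0,\dots,d-1\}$ for every $b\in B$. Given a labelling and the orders, the cell $(b,a)$ holds the binary digits of $g_b(\pi_b(a))$.

Every assignment is represented in this way: sort the parents of each $b$ by the desired contents of their cells. There are at most $4^{dm}=2^{o(\nu)}$ labellings, and we try all of them. Guessing multiplicities in order to turn a function into a permutation is an idea from [4].

**The sample.** Fix a labelling. The truth of a clause depends on at most one cell per block, so it is an event of the form treated in Proposition 4.3. Join the samples for all clauses, and let $M_0=\nu^{O(1)}$ be the number of points. If every arc carries $c$, the log-likelihood is
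$$Z'+\Delta\cdot\mathrm{sat}(\mathcal O)+o(1),\tag{4.6}$$
uniformly over suitable $\mathcal O$. Here $Z'$ does not depend on $\mathcal O$, and $\mathrm{sat}(\mathcal O)$ is the number of satisfied clauses.

**The estimates.** Suppose that $\theta_0<\theta_1$. By (A1) and compactness, there are constants $\kappa,C>0$ such that, for all $\theta$, we have $\partial_\theta\log c_\theta\ge\kappa$ on a neighbourhood of $(0,0)$ and $|\partial_\theta\log c_\theta|\le C$ everywhere. Add $\lceil CM_0/\kappa\rceil+1$ copies of the origin of $[0,1]^n$. At the origin all margins are $0$, so this only changes $Z'$.

In either case, replace every coordinate by a dyadic rational in $(0,1)$ within $2^{-n^2}$ of it. The recursions have depth less than $n$, so all margins are $2^{O(n)}$-Lipschitz in the observation. Therefore (4.6) remains valid.

Every stepwise estimate now equals $\theta_1$. Indeed, suppose that this holds below the level of an arc $e$. At the added points, $(x_e,y_e)$ lies in the neighbourhood above. So the objective for $e$ has a positive derivative throughout $[\theta_0,\theta_1]$. By induction, the score is given by (4.6).

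**The reduction.** Let $M_1$ be the current sample size. Repeat the sample $T=\lceil(\nu M_1)^{1/\delta}\rceil$ times. The estimates do not change, the scores are multiplied by $T$, and the tolerance is $(TM_1)^{1-\delta}=o(T)$. Hence any solution of order selection maximizes $\mathrm{sat}(\mathcal O)$.

An approximation of the maximum score also determines $\max_{\mathcal O}\mathrm{sat}(\mathcal O)$. To see this, compute the score and the value of $\mathrm{sat}$ for one fixed suitable $\mathcal O$, and subtract using (4.6).

Thus $2^{o(\nu)}$ calls to either problem, on samples of length $\nu^{O(1)}$, decide whether $\psi$ is satisfiable.

For (i), suppose that an algorithm exists for some $\varepsilon\in(0,1)$. Apply Lemma 2.4 with $\varepsilon/2$. By (4.5), $k$-SAT is then solved in time $2^{(1-\varepsilon/2)\nu+o(\nu)}$ for every $k$, contradicting SETH.

For (ii), apply Lemma 2.4 with $k=3$ and $s_0/3$. By (4.5), there is an $\alpha>0$ with $n^{\alpha n^2}\le2^{s_0\nu/3}$. An algorithm for this $\alpha$ would solve 3-SAT in time $2^{2s_0\nu/3+o(\nu)}$, contradicting ETH. □

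## 5 Structure learning

We now let the graph vary. The following graphs have nearly as many suitable orders as possible, on a logarithmic scale.

A **layered DAG** has layers $V_1,\dots,V_r$ of $d$ nodes each, a last layer $V_{r+1}=\{t\}$, and all arcs from earlier to later layers. In a **layered structure**, every node lists its parents layer by layer, in any order within each layer. Every parent is then well placed, and every B-set is a full parental set. So layered structures are restricted.

**Proposition 5.1.** The number of restricted structures on $n$ nodes and the maximum of $N(\mathcal G)$ over DAGs on $n$ nodes are both $n^{(1/2+o(1))n^2}$.

*Proof.* A structure is determined by a topological order and, for each $i$, a list of distinct predecessors of the $i$-th node. There are at most $i^{i-1}$ such lists, so there are at most $n!\,n^{n(n-1)/2}$ structures.

A layered DAG has at least $(d!)^{d\binom r2}$ suitable orders. Take $r=\lceil\log n\rceil$ and $d=\lfloor(n-1)/r\rfloor$, and add isolated nodes if necessary. □

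For a single known copula, exhaustive search therefore takes time $n^{(1/2+o(1))n^2}|\mathcal D|^{O(1)}$.

**Theorem 5.2.** Assume SETH. For every $\varepsilon>0$ there is a positive, continuous, piecewise polynomial copula density $c$ such that structure learning with the family $\{c\}$ cannot be solved in time $n^{(1/2-\varepsilon)n^2}|\mathcal D|^{O(1)}$.

The new difficulty is that the sample must control the likelihood of every restricted structure, including those on other graphs. We construct a copula whose h-functions record the order in which the parents are read.

### 5.1 A copula that recognizes orders

Fix an integer $s\ge2$. A **state** is a triple $(i,\sigma,\tau)$. Here $i\in[s]$, $\sigma$ is a word of distinct letters from $[i-1]$, and $\tau$ is a word of length at most $s$ over $\{0,\dots,s\}$. One should think of $\sigma$ as the word that node $i$ expects, and of $\tau$ as the word it has read. The **output** of the state is $i$ if $\tau=\sigma$, and $0$ otherwise.

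Order the states first by $(i,\sigma)$, then by the length of $\tau$, and then lexicographically by $\tau$. Identify them, in this order, with rational points of $(0,1)$. Add one larger point $\ast\in(0,1)$, and call the resulting finite set $Q$.

For states $p$ and $q=(i,\sigma,\tau)$ with $|\tau|<s$, let $q\cdot p$ be obtained by appending the output of $p$ to $\tau$. Put $\ast\cdot p=\ast$. The map $q\mapsto q\cdot p$ is strictly increasing on its domain. Hence there is a continuously differentiable, piecewise polynomial bijection $F_p$ of $[0,1]$, with $F_p'>0$, such that on this domain
$$F_p(q)=q\cdot p,\qquad F_p'(q)=\begin{cases}2&\text{if }q\cdot p\text{ is a state with output }s,\\1&\text{otherwise.}\end{cases}$$

For each state $p$, choose a continuous piecewise linear function $g_p$ with
$$g_p(p)=1,\qquad-\frac1{\max F_p'}\le g_p\le1,\qquad\int_0^pg_p=\int_p^1g_p=0.$$
We take their supports in disjoint intervals, each meeting $Q$ only in $p$. A narrow peak with a shallow dip on each side will do. All coefficients can be taken rational. Define
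$$c(u,v)=1+\sum_pg_p(u)\big(F_p'(v)-1\big).$$
At most one term of the sum is nonzero at any point, so the bounds on $g_p$ make $c$ positive. Both factors of each term integrate to zero, so $c$ is a copula density. For every state $p$,
$$\varphi_p=F_p,\qquad c(p,\cdot)=F_p',\qquad\varphi_\ast=\mathrm{id},\qquad c(\ast,\cdot)=1.\tag{5.1}$$
Moreover,
$$\varphi_y^*(x)=x\quad\text{for all }x\in Q,\ y\in[0,1].\tag{5.2}$$

**Definition 5.3 (Pattern).** Let $T=\{v_1,\dots,v_s\}$ be a set of nodes of a layered DAG, numbered layer by layer, with $v_s=t$. A **pattern** on $T$ consists of words $\sigma_1,\dots,\sigma_s$, where $\sigma_i$ lists, layer by layer, the indices of all nodes of $T$ in layers before that of $v_i$. The pattern is **present** in a structure on the same node set if, for every $i$, the nodes named in $\sigma_i$ are parents of $v_i$ and occur in that order in $<_{v_i}$.

For a fixed numbering of $T$, at most one pattern is present in any structure. Exactly one is present in a layered structure.

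**Lemma 5.4.** Given a pattern, let $u_{v_i}=(i,\sigma_i,\emptyset)$ for $i\in[s]$, and let $u_v=\ast$ for $v\notin T$. In every restricted structure, this observation has log-likelihood $0$ or $\log2$. If it is $\log2$, the pattern is present. For layered structures the converse holds as well.

*Proof.* Induction on the level, using Theorem 2.1, (5.1) and (5.2), gives the following three facts.

- All margins of nodes outside $T$ equal $\ast$.
- If $e$ points to $v_i$, then $y_e=(i,\sigma_i,\tau)$. Here $\tau$ lists the outputs of $x_{e'}$ over the earlier arcs $e'$ from $T$ to $v_i$.
- If $e$ leaves $v_j$, then $x_e=(j,\sigma_j,\tau)$. Here $\tau$ lists these outputs over an initial segment of the arcs from $T$ to $v_j$.

In the last fact, case (In) leaves the state unchanged by (5.2). No word has more than $s-1$ letters, so all transitions are defined.

Let $\tau_i$ be the complete word read by $v_i$. An arc leaving $v_j$ supplies the letter $j$ or $0$, and it supplies $j$ only if $\sigma_j$ is a prefix of $\tau_j$.

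Every arc has density $1$, except an arc into $v_s$ at which the word read so far becomes $\sigma_s$. There is at most one such arc, and it has density $2$. If it exists, then $\sigma_s$ is a prefix of $\tau_s$, so all the letters $1,\dots,s-1$ have been supplied. Thus $\sigma_j$ is a prefix of $\tau_j$ for every $j$, and the pattern is present.

In a layered structure all parents are well placed, so every arc leaving $v_j$ has $x_e=(j,\sigma_j,\tau_j)$. If the pattern is present, induction over the layers gives $\tau_i=\sigma_i$ for all $i$. The log-likelihood is then $\log2$. □

A **test** is a set of patterns on one numbered set $T$. Its sample contains the observation of each of these patterns. By Lemma 5.4, the total log-likelihood is $0$ or $\log2$, and in the latter case we say that the structure **passes**. Passing implies that one of the patterns is present. For layered structures the two are equivalent.

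### 5.2 Proof of Theorem 5.2

We may assume that $\varepsilon<1/2$. Choose $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon/2)\nu})$. Put $s=4k+1$ and $r=\lceil1/\varepsilon\rceil$, and let $c$ be the copula of Section 5.1. Let $\psi$ be a $k$-CNF formula on $\nu$ variables.

**Storing an assignment.** We use the $n=rd+1$ nodes of a layered DAG. As in [10], a value is encoded by a position between markers. Put $\beta=\lfloor\log_2(d/\log_2d)\rfloor$, and designate $2^\beta+1$ nodes $\mu_0,\dots,\mu_{2^\beta}$ in each of $V_1,\dots,V_r$ as **markers**.

A **cell** is now a pair $(b,a)$, where $a$ is not a marker and $b\ne t$ lies in a later layer than $a$. It has **value** $j\in\{0,\dots,2^\beta-1\}$ in a structure if $\mu_j,a,\mu_{j+1}$ are parents of $b$ and
$$\mu_j<_ba<_b\mu_{j+1}.$$
Here the markers are those in the layer of $a$.

Take the least $d$ for which the $\binom r2d(d-2^\beta-1)$ cells hold at least $\nu$ bits, at $\beta$ bits each. Assign the variables to distinct bits. Then
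$$\nu=\Big(1-\frac1r+o(1)\Big)\frac{n^2\log_2n}2.\tag{5.3}$$

**The sample.** We use two kinds of tests. Each concerns a condition on at most $4k$ nodes. We add $t$ and arbitrary further nodes to obtain a set $T$ of size $s$, and take all patterns on $T$ that satisfy the condition.

- *Clause tests.* For each clause, and each choice of values for its cells that satisfies it, test that these cells have these values.
- *Marker tests.* For each $b\ne t$, each earlier layer and each $j<2^\beta$, test that $\mu_j<_b\mu_{j+1}$.

Let $X$ be the number of clause tests. Include each clause test once and each marker test $X+1$ times. The sample has polynomial size and can be computed in polynomial time.

**The reduction.** Suppose that $\psi$ is satisfiable. Sort the markers in every parental order, and put every other node in the gap prescribed by a satisfying assignment. This gives a layered structure that passes all marker tests and one test for each clause. Let $\ell^*$ be its score.

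Consider now an arbitrary restricted structure. If it fails a marker test, it loses $(X+1)\log2$, while the clause tests contribute at most $X\log2$. Its score is then at most $\ell^*-\log2$.

If it passes all marker tests, its markers are sorted. Each cell then has at most one value, so the structure passes at most one test per clause. Either its score is at most $\ell^*-\log2$, or it passes a test for every clause. In the latter case the cell values satisfy $\psi$, where a cell without a value is read as $0$.

Repeat the sample polynomially many times, as in Section 4.3, so that this gap exceeds the tolerance. Whenever $\psi$ is satisfiable, a solution of structure learning now yields a satisfying assignment, which can be checked. By (5.3) and the inequality $(1-2\varepsilon)/(1-1/r)\le1-\varepsilon$, an algorithm as in the statement would solve $k$-SAT in time $2^{(1-\varepsilon)\nu+o(\nu)}$. This contradicts the choice of $k$. □

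## 6 Conclusion and future work

### 6.1 Conclusion

The restrictions of [7] make a single model cheap to evaluate. Under SETH, they do not make the choice between models substantially cheaper than trying them all. For every regular family with stepwise estimation, the exponent $1$ in the $N(\mathcal G)$ fits of Algorithm 3 of [7] cannot be lowered. For structure learning with an arbitrary fixed copula, the constant $1/2$ in $n^{(1/2+o(1))n^2}$ cannot be lowered.

### 6.2 Future work

Both theorems concern the worst case, and they leave the following questions open.

- The samples are neither ranks nor draws from a PCBN. In Section 4 they contain points exponentially close to the boundary of the cube, and the estimates lie at an endpoint of the parameter interval. Faster methods may exist for typical data.
- Theorem 4.1 does not cover joint maximization over a nondegenerate parameter interval. Nor does it cover families with unbounded densities, such as the Gaussian, Clayton, Gumbel and Joe families.
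- The copula in Theorem 5.2 depends on $\varepsilon$. We do not know whether the constant $1/2$ is also optimal for a standard family.
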